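# Approximate Completion of Polynomial Matrices with Chordal Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partial polynomial matrix with a chordal pattern may have no positive semidefinite (PSD) polynomial completion, even when all its fully specified principal blocks are PSD. We ask by what factor its diagonal must be multiplied before a completion exists. If the blocks are sums of squares (SOS), the factor $2(\omega-1)\sqrt N$ suffices for matrices of any size, where $\omega$ is the clique number and $N$ is the size of the monomial basis. This is optimal up to an absolute constant in degree four or more. If the blocks are only PSD, a factor independent of the matrix size exists if and only if the entries are univariate or quadratic. Whenever some nonnegative polynomial of the given format is not SOS, the optimal factor for $r\times r$ arrow matrices is exactly $\sqrt{r-1}$. We also show that the worst-case conservatism of SOS chordal decomposition is given by the least eigenvalue of the sparsity graph.

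## I. Introduction

Two theorems underlie the use of chordal sparsity in semidefinite programming [1]. A PSD matrix with a chordal pattern is a sum of PSD matrices supported on cliques [2], and a partial matrix with a chordal pattern and PSD clique blocks has a PSD completion [3]. To see how the second theorem fails for polynomial entries, take

$$
\begin{bmatrix}1&1+x^2&?\\ 1+x^2&(1+x^2)^2&2x\\ ?&2x&1\end{bmatrix}. \tag{1}
$$

Both specified $2\times2$ principal blocks are SOS. The first is singular, which forces the missing entry to be $2x/(1+x^2)$, so there is no PSD polynomial completion. After the diagonal is multiplied by $\sqrt2$, however, the missing entry can be set to zero. We will see that no smaller factor works.

Zheng, Fantuzzi and Papachristodoulou [4] showed that an SOS completion exists exactly when the clique blocks have PSD Gram matrices that agree on their overlaps. They also characterized a subset of SOS matrices that decompose over cliques. The decomposition result has since been developed into sparse Positivstellensätze [5], [6], while the survey [7] lists completion as largely open. Quantitative completion results are known for *constant* matrices with *nonchordal* patterns, where Blekherman and Shu [8] and Shu [9] bound the multiple of the identity that must be added.

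This paper asks what the Gram consistency condition of [4] costs. If only the individual blocks are checked, by what factor must the diagonal be enlarged, and must this factor grow with the size $r$ of the matrix? To our knowledge, neither question has been studied. For entries of degree at most $2d$ in $n$ variables, and with $N=\binom{n+d}{d}$, we prove the following.

1. For SOS blocks the factor is bounded independently of $r$. Its worst-case order is $\omega\sqrt N$ for $d\ge2$ and $\omega$ for $d=1$. For large arrow matrices and $d\ge2$ it is $(1-o(1))\sqrt N$.
2. For PSD blocks the factor is bounded independently of $r$ if and only if $n=1$ or $d=1$. It is unbounded even for bivariate quartics, although all nonnegative polynomials of that format are SOS.
3. The analogous factor for decomposition is $\sqrt{r-1}$ for arrow matrices in every format.

Section II collects background material, and Section III contains the completion theorems. Section IV treats matrix-valued SOS programs and decomposition. Section V concludes.

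## II. Preliminaries

### A. Chordal graphs

Let $\mathcal G$ be an undirected graph with $r$ nodes and at least one edge. We always assume that $\mathcal G$ is *chordal*, meaning that it has no induced cycle of length four or more. Equivalently, its nodes can be ordered so that the earlier neighbours of each node form a clique [1].

We write $\mathcal C_1,\dots,\mathcal C_t$ for the maximal cliques, $\omega$ for their largest size, and $A$ for the adjacency matrix, and we set

$$\tau(\mathcal G)=-\lambda_{\min}(A)\ge1 .$$

The star $\mathcal S_r$ has centre $0$ and leaves $1,\dots,r-1$. It describes arrow matrices, and $\tau(\mathcal S_r)=\sqrt{r-1}$.

### B. Nonnegativity and sums of squares

Fix $n,d\ge1$, and let $v_d(x)$ list the $N$ monomials of degree at most $d$. A symmetric polynomial matrix $F$ is *PSD* if $F(x)\succeq0$ on $\mathbb R^n$, and *SOS* if it is a sum of terms $ff^{\mathsf T}$ with polynomial vectors $f$. In degree at most $2d$, being SOS means that $F=(I\otimes v_d)^{\mathsf T}Q(I\otimes v_d)$ for some *Gram matrix* $Q\succeq0$. Both properties are preserved by the entrywise product $\circ$.

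Every univariate PSD matrix is SOS [10], and so is every $2\times2$ PSD matrix of degree at most two [11]. We also need some elementary facts, the last of which is the Newton polytope argument of [12].

**Lemma 1.** *If $F$ is PSD, then $F_{ij}^2\le F_{ii}F_{jj}$. Consequently:*

1. *$F_{ij}$ vanishes at every real zero of $F_{ii}$ or $F_{jj}$;*
2. *$F_{ij}$ is constant on any affine subspace where $F_{ii}$ and $F_{jj}$ are bounded;*
3. *a polytope $\Delta$ that contains the exponents of $F_{ii}$ and $F_{jj}$ also contains those of $F_{ij}$.*

*Proof.* Only the last claim needs an argument. If an exponent $\alpha$ of $F_{ij}$ lies outside $\Delta$, choose $w$ with $w^{\mathsf T}\alpha>\max_{\beta\in\Delta}w^{\mathsf T}\beta$. Along the curve $x_k=\xi_ks^{w_k}$, with $\xi$ generic and $s\to\infty$, $|F_{ij}|$ outgrows both diagonal entries. This is impossible. ∎

### C. Chordal decomposition and completion

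Let $E_k$ be the $0$–$1$ matrix for which $E_kXE_k^{\mathsf T}$ is the principal submatrix of $X$ on $\mathcal C_k$.

**Theorem 1** ([2]). *A constant PSD matrix that vanishes at the non-edges of $\mathcal G$ equals $\sum_kE_k^{\mathsf T}X_kE_k$ for some $X_k\succeq0$.*

A *partial matrix* $P$ specifies polynomials $p_{ij}=p_{ji}$ of degree at most $2d$ on the diagonal and on the edges of $\mathcal G$. In formulas, its other entries are read as zero. We call $P$ *locally PSD* or *locally SOS* if every block $E_kPE_k^{\mathsf T}$ is PSD or SOS, respectively. A *completion* is a symmetric polynomial matrix with the specified entries. By Lemma 1, a PSD completion has degree at most $2d$.

**Theorem 2** ([4, Theorem 4]). *A partial matrix has an SOS completion if and only if its clique blocks have PSD Gram matrices that are consistent, in the sense that the $N\times N$ Gram block indexed by $(i,j)$ is the same for all maximal cliques containing $i$ and $j$.*

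## III. Approximate Completion of Polynomial Matrices

### A. Completion gaps

Let $P^\lambda=(\lambda I+A)\circ P$ denote $P$ with its diagonal multiplied by $\lambda$.

**Definition 1.** The gap $\gamma_{\rm psd}(\mathcal G)$ is the infimum of all $\lambda\ge1$ such that $P^\lambda$ has a PSD completion for every locally PSD $P$. The gap $\gamma_{\rm sos}(\mathcal G)$ is defined in the same way, with SOS replacing PSD in both places.

Both gaps are nondecreasing in $n$ and $d$, because extra variables in a completion can be set to zero. They do not increase on passing to an induced subgraph, because data can be padded with zeros. Our first result is that, in high enough degree, filling with zeros is optimal in the worst case.

**Theorem 3 (Zero filling).** *Let $\tau=\tau(\mathcal G)$. If $P$ is locally PSD (locally SOS), then $P^\tau$ is a sum of PSD (SOS) matrices supported on cliques. Hence both gaps are at most $\tau$. If $\mathcal G$ has $q$ non-edges, $n\ge q$ and $d\ge2q$, then both gaps equal $\tau$.*

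*Proof.* *Step 1 (Upper bound).* Theorem 1 gives $\tau I+A=\sum_kE_k^{\mathsf T}X_kE_k$ with $X_k\succeq0$. Therefore

$$P^\tau=\sum_kE_k^{\mathsf T}\big(X_k\circ E_kPE_k^{\mathsf T}\big)E_k .$$

*Step 2 (Construction).* For each non-edge $e=\{i,j\}$ with $i<j$, take a variable $x_e$. Define a partial matrix $P_e$ by the following values at its specified positions, where $u,v\notin e$:

$$p_{ii}=p_{jj}=1,\quad p_{iv}=1+x_e^2,\quad p_{jv}=2x_e,\quad p_{uv}=(1+x_e^2)^2 .$$

Every clique omits $i$ or $j$, and $(1+x_e^2)^2=(2x_e)^2+(1-x_e^2)^2$, so $P_e$ is locally SOS. The entrywise product $P$ of all the $P_e$ is then locally SOS, of degree at most $4q$.

On $\{\pm1\}^q$, the specified entries of $P$ are $D_uD_vy_uy_v$. Here $D_v>0$ is constant, and $y_v$ is the product of the $x_e$ with $\max e=v$.

*Step 3 (Averaging).* Let $F$ be a PSD completion of $P^\lambda$. Average the PSD matrix with entries $F_{uv}y_uy_v/(D_uD_v)$ over $\{\pm1\}^q$. At a non-edge $e=\{i,j\}$, the entry $F_{ij}$ does not depend on $x_e$ by Lemma 1, while $y_iy_j$ is odd in $x_e$. The average is thus $\lambda I+A$, and so $\lambda\ge\tau$. ∎

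For the path on three nodes, this construction gives (1) and the factor $\sqrt2$. In general it needs $n$ and $d$ to grow with the graph. We now fix $n$ and $d$.

### B. Completion of locally SOS matrices

Set $\nu=N$ if $d\ge2$, and $\nu=1$ if $d=1$.

**Theorem 4 (SOS completion without consistency).** *Suppose that the diagonal entries and the specified $2\times2$ principal blocks of $P$ are SOS. Then $P^\lambda$ has an SOS completion for $\lambda=2(\omega-1)\sqrt\nu$. If $\mathcal G$ is a star, $\lambda=\sqrt\nu$ suffices.*

*Proof.* *Step 1 (A dominating Gram matrix).* Let $X_1,\dots,X_h\succeq0$ be Gram matrices of one scalar polynomial. We claim that it has a PSD Gram matrix $Q$ with $X_i\preceq\nu Q$ for all $i$.

For $d=1$ the Gram matrix is unique. For $d\ge2$ we use the determinant argument of Kiefer and Wolfowitz [13]. Restrict all matrices to the range of $\sum_iX_i$, which we may assume is nonzero, and let $Q$ maximize $\log\det$ over the convex hull of the $X_i$. The derivative in the direction $X_i-Q$ is nonpositive, so $\operatorname{tr}(Q^{-1}X_i)\le N$. Hence $X_i\preceq NQ$.

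*Step 2 (Stars).* Let $\begin{bmatrix}X_i&B_i\\B_i^{\mathsf T}&Y_i\end{bmatrix}\succeq0$ be a Gram matrix of the block on $\{0,i\}$. Replace $X_i$ by $\nu Q$, and apply the congruence $\operatorname{diag}(\nu^{-1/4}I,\nu^{1/4}I)$. This gives

$$\begin{bmatrix}\sqrt\nu\,Q&B_i\\B_i^{\mathsf T}&\sqrt\nu\,Y_i\end{bmatrix}\succeq0 .$$

These are consistent Gram matrices for $P^{\sqrt\nu}$, so Theorem 2 applies.

*Step 3 (Chordal graphs).* Order the nodes so that each has at most $\omega-1$ earlier neighbours, and colour them greedily with $\omega$ colours. For each node and each other colour, form the star joining that node to its later neighbours of that colour, if it has any. Each edge lies in exactly one star. Each node is the centre of at most $\omega-1$ stars and a leaf of at most $\omega-1$.

Complete every star by Step 2, pad with zeros, and add the results. The leaves of a star share a colour, so all filled entries lie at non-edges of $\mathcal G$. The sum therefore agrees with $P$ on the edges. Its diagonal entries are $\lambda_ip_{ii}$ with $\lambda_i\le\lambda$, and adding $(\lambda-\lambda_i)p_{ii}$ to each finishes the proof. ∎

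**Theorem 5 (Optimality).** *The following statements hold for both gaps.*

1. *For $d\ge2$ there are integers $m=m(n,d)\ge2$, with $m/N\to1$ as $N\to\infty$, such that $\gamma(\mathcal S_r)\ge\sqrt m$ for all $r\ge2N$.*
2. *There is an absolute constant $\kappa>0$ such that, for all $n,d\ge1$ and $\omega\ge2$, some chordal graph with clique number at most $\omega$ has $\gamma(\mathcal G)\ge\kappa\,\omega\sqrt\nu$.*

For a star we write $c=p_{00}$, $b_i=p_{0i}$ and $a_i=p_{ii}$. Let $K$ be the block indexed by the leaves in a PSD completion of $P^\lambda$. Taking a Schur complement gives

$$K_{ii}=\lambda a_i,\qquad K\succeq\frac{bb^{\mathsf T}}{\lambda c}\quad\text{wherever }c>0. \tag{2}$$

*Proof of Theorem 5.* We construct locally SOS data and rule out PSD completions, which bounds both gaps. Steps 1–3 assume $d\ge2$.

*Step 1 (Reduction to finite sets).* Call a finite set $Z\subset\mathbb R^n$ *admissible* if every polynomial of degree at most $2d$ that vanishes on $Z$ is a sum of products $g\varphi$, where $g$ and $\varphi$ have degree at most $d$ and $g$ vanishes on $Z$. Suppose that $Z$ is admissible, that $b_1,\dots,b_h$ have degree at most $d$ and take values $\pm1$ on $Z$, and that

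$$\frac1{|Z|}\sum_{z\in Z}b(z)b(z)^{\mathsf T}=\frac hm\,\Pi \tag{3}$$

for an orthogonal projector $\Pi$ of rank $m$. We claim that $\gamma(\mathcal S_{h+1})\ge\sqrt m$.

Let $(g_k)$ be a basis of the polynomials of degree at most $d$ that vanish on $Z$. Write $1-b_i^2=2\sum_kg_k\varphi_{ik}$ with $\deg\varphi_{ik}\le d$. For $\delta>0$, set

$$a_i=1,\qquad c=1+\delta\|v_d\|^2+M\sum_kg_k^2 .$$

Then

$$c-b_i^2=\frac1M\sum_k(Mg_k+\varphi_{ik})^2+\Big(\delta\|v_d\|^2-\frac1M\sum_k\varphi_{ik}^2\Big)$$

is SOS for large $M$, so the data are locally SOS.

In a PSD completion of $P^\lambda$, the block $K$ is constant by Lemma 1 and has trace $\lambda h$. Put $c_0=\max_Zc=1+O(\delta)$ and $K_\varepsilon=K+\varepsilon I$ with $\varepsilon>0$. By (2), $b^{\mathsf T}K_\varepsilon^{-1}b\le\lambda c_0$ on $Z$. The Cauchy–Schwarz inequality and (3) give

$$m^2\le\operatorname{tr}(K_\varepsilon)\operatorname{tr}(K_\varepsilon^{-1}\Pi)\le(\lambda+\varepsilon)h\cdot\frac{\lambda c_0m}{h}.$$

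Letting $\varepsilon,\delta\to0$ proves the claim.

*Step 2 (Bounded degree).* Take $Z=\{\pm1\}^n$. A polynomial of degree at most $2d$ that vanishes on $Z$ is a linear combination of terms $(x_j^2-1)x^\alpha$ with $|\alpha|\le2d-2$. Splitting $x^\alpha$ into factors of degrees at most $d-2$ and $d$ shows that $Z$ is admissible.

The square-free monomials of degree at most $d$ satisfy (3) with $\Pi=I$ and $m=h=\sum_{k\le d}\binom nk$. Here $2\le m\le N$, and $m/N\to1$ as $n\to\infty$ for each fixed $d$.

*Step 3 (Large degree).* Let $T$ be a set of exponents of degree $d$ such that every exponent of degree $d+1$ dominates some member of $T$ coordinatewise. Take

$$Z=\{\alpha\in\mathbb Z_{\ge0}^n:|\alpha|\le d\}\setminus T,\qquad m=|Z|=N-|T| .$$

The products $[x]_\alpha=\prod_j\prod_{0\le l<\alpha_j}(x_j-l)$ form a basis of the polynomials, and $[x]_\alpha$ is nonzero at $\beta\in\mathbb Z_{\ge0}^n$ exactly when $\alpha\le\beta$. Those with $\alpha\notin Z$ therefore vanish on $Z$, and those with $\alpha\in Z$ have an invertible triangular evaluation matrix on $Z$.

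It follows that a polynomial vanishing on $Z$ involves only $[x]_\alpha$ with $\alpha\notin Z$. Each of these is divisible by some $[x]_\beta$ with $\beta\in T$, so $Z$ is admissible. It also follows that every function on $Z$ can be interpolated in degree $d$. Let $h$ be a power of two with $m\le h<2m$, and choose the vectors $b(z)$ to be distinct columns of a Hadamard matrix of order $h$. Then (3) holds and $h+1\le2N$.

To make $T$ small we adapt a covering construction of Frankl and Rödl [14]. Let $\ell=\lfloor d^{1/3}\rfloor$. If $n<\ell$, take all exponents of degree $d$, so that $|T|/N=n/(n+d)\le d^{-2/3}$.

Otherwise, split the variables into $\ell$ groups of size at least $k=\lfloor n/\ell\rfloor\ge n/(2\ell)$, labelled by the residues modulo $\ell$. The *weight* of $\alpha$ is the sum modulo $\ell$ of the labels of its variables, counted with multiplicity. Let $T$ consist of the exponents of degree $d$ that omit a whole group or have one fixed least frequent weight.

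This set has the required property. An exponent of degree $d+1$ that omits a group still omits it when lowered, and one that meets every group can be lowered to have any weight. Moreover,

$$\frac{|T|}N\le\frac1\ell+\ell\,\frac{\binom{n-k+d}{d}}{\binom{n+d}{d}}\le\frac1\ell+\ell\Big(1+\frac dn\Big)^{-k}\le\frac1\ell+\frac{2\ell^2}{d}\le4d^{-1/3}.$$

So $m/N\ge1-4d^{-1/3}$ for every $n$. Taking the better of Steps 2 and 3 proves statement 1.

*Step 4 (Quadratic entries).* Let $\mathcal D$ be the graph on four nodes whose only non-edge is $\{3,4\}$. Set

$$p_{11}=p_{22}=1+x^2,\quad p_{12}=0,\quad p_{13}=p_{14}=p_{33}=p_{44}=1,\quad p_{23}=-p_{24}=x .$$

The two clique blocks are $ff^{\mathsf T}+gg^{\mathsf T}$ with $f=(1,\pm x,1)^{\mathsf T}$ and $g=(\pm x,-1,0)^{\mathsf T}$. In a PSD completion of $P^\lambda$, the missing entry is a constant $z$. The Schur complement of the leading $2\times2$ block gives

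$$\lambda-\frac1\lambda\ge\Big|z-\frac{1-x^2}{\lambda(1+x^2)}\Big| .$$

Using $x=0$ and $x\to\infty$, we obtain $\lambda-1/\lambda\ge1/\lambda$. Thus $\gamma(\mathcal D)\ge\sqrt2$.

*Step 5 (Large cliques).* Replace each node of $\mathcal G$ by a clique of $k$ copies, joining copies of adjacent nodes. The resulting graph $\mathcal G[k]$ is chordal, and its clique number is $k$ times that of $\mathcal G$.

With $J_k$ the all-ones matrix, $P\otimes J_k$ is locally SOS or locally PSD whenever $P$ is. Averaging each $k\times k$ block of a completion of $(P\otimes J_k)^\lambda$ is a congruence, and it produces a completion of $P^{1+(\lambda-1)/k}$. Hence

$$\gamma(\mathcal G[k])\ge1+k\,(\gamma(\mathcal G)-1).$$

Applied to $\mathcal S_{2N}$ and $\mathcal D$, this gives the lower bounds $1+\lfloor\omega/2\rfloor(\sqrt m-1)$ for $d\ge2$ and $1+\lfloor\omega/3\rfloor(\sqrt2-1)$ for $d=1$. By statement 1, $m\ge2$ and $m/N$ is bounded below by a positive absolute constant. Statement 2 follows. ∎

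The small examples above also settle when consistency is automatic.

**Corollary 1.** *Every locally SOS partial matrix has an SOS completion if and only if the maximal cliques are pairwise disjoint, or $d=1$ and any two of them share at most one node.*

*Proof.* Sufficiency follows from Theorem 2 and the uniqueness of scalar Gram matrices for $d=1$. Conversely, two maximal cliques that meet yield an induced path on three nodes, which carries example (1) when $d\ge2$. If they share two nodes, they yield an induced copy of $\mathcal D$. ∎

### C. Completion of locally PSD matrices

Without Gram matrices, Step 1 of the proof of Theorem 4 is unavailable. The next theorem determines when a bound independent of $r$ still exists.

**Theorem 6 (PSD completion).** *The gap $\gamma_{\rm psd}(\mathcal G)$ is bounded in terms of $n$, $d$ and $\omega$ if and only if $n=1$ or $d=1$. More precisely:*

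1. *If $n=1$ or $d=1$, then $\gamma_{\rm psd}(\mathcal G)\le2(\omega-1)\sqrt\nu$ and $\gamma_{\rm psd}(\mathcal S_r)\le\sqrt\nu$.*
2. *If $n,d\ge2$ and $(n,d)\ne(2,2)$, then $\gamma_{\rm psd}(\mathcal S_r)=\sqrt{r-1}$.*
3. *If $n=d=2$, then $\gamma_{\rm psd}(\mathcal S_r)\ge(\ln r-1)/\pi$.*

*Proof.* If $n=1$ or $d=1$, the diagonal entries and $2\times2$ blocks are SOS by [10], [11], so Theorem 4 gives statement 1. For the other statements, put $h=r-1$, fix $\lambda>\gamma_{\rm psd}(\mathcal S_r)$, and let $L>1$ be a parameter that will tend to infinity. Steps 1 and 2 prove statement 2, and Steps 3–5 prove statement 3.

*Step 1 (Dilated copies of one polynomial).* By monotonicity and Theorem 3, it suffices to prove $\lambda\ge\sqrt h$ for $(n,d)=(2,3)$ and $(3,2)$. We use, respectively, the Motzkin and Choi–Lam polynomials [15], [16]:

$$a=1-3x_1^2x_2^2+x_1^4x_2^2+x_1^2x_2^4,$$

$$a=1-4x_1x_2x_3+x_1^2x_2^2+x_1^2x_3^2+x_2^2x_3^2 .$$

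Both are nonnegative by the arithmetic–geometric mean inequality, and both vanish at $(1,\dots,1)$. Set

$$a_i(x)=b_i(x)=a(x/L^i),\qquad c=1+7\big(\|x\|^2+\|x\|^{\deg a}\big).$$

Since $c\ge a_i\ge0$, the data are locally PSD. Let $F$ be a PSD completion of $P^\lambda$.

*Step 2 (The filled entries nearly vanish at the origin).* Fix leaves $i<j$. Let $z$ be the average of $F_{ij}$ over the sign changes of the variables that preserve $a$. Then $z(0)=F_{ij}(0)$ and $|z|\le\lambda\sqrt{a_ia_j}$.

By Lemma 1, the exponents of $z$ lie in the Newton polytope of $a$. In the first case their coordinates are all even. In the second case the three coordinates have equal parity, and the polytope is given by $|\alpha|\le4$ and the three triangle inequalities. In both cases, the only such lattice points are the exponents of $a$.

Restrict to the ray $x=(s,\dots,s)$, $s>0$. Put $(u,k)=(s^2,2)$ in the first case and $(u,k)=(s,3)$ in the second, and let $u_i$ be the value of $u$ at $s=L^i$. Then

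$$a_i=1-(k+1)(u/u_i)^k+k(u/u_i)^{k+1},\qquad z=z_0+z_1u^k+z_2u^{k+1}.$$

Letting $u\to\infty$ gives $|z_2|\le\lambda k(u_iu_j)^{-(k+1)/2}$. Since $z$ vanishes at $u_i$ and $u_j$, eliminating $z_1$ gives

$$z_0=z_2\,u_i^ku_j\,\frac{1-u_i/u_j}{1-(u_i/u_j)^k}.$$

Consequently

$$|F_{ij}(0)|\le\lambda k\,(u_i/u_j)^{(k-1)/2}\le3\lambda/L .$$

The matrix $F(0)$ has $\lambda$ on its diagonal and $1$ on the edges. Its quadratic form at $(\sqrt h,-1,\dots,-1)$ is therefore at most $2\lambda h-2h\sqrt h+3\lambda h^2/L$. This must be nonnegative for every $L$, so $\lambda\ge\sqrt h$.

*Step 3 (Bivariate quartics).* Put $\theta_i=L^{4i}$ and $g_i=1-x_2^2/\theta_i^2$, and set

$$c=x_1^2+2x_2^2,\qquad b_i=x_1,\qquad a_i=g_i^2+x_1^2/\theta_i^2 .$$

These data are locally PSD, because

$$ca_i\ge x_1^2\big(g_i^2+2x_2^2/\theta_i^2\big)=x_1^2\big(1+x_2^4/\theta_i^4\big)\ge b_i^2 .$$

Let $K$ be the leaf block of a PSD completion of $P^\lambda$, and replace it by its even part in $x_1$. It remains PSD and still satisfies (2).

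By Lemma 1, the exponents of $K_{ij}$ lie in the triangle with vertices $(0,0)$, $(2,0)$ and $(0,4)$. For $i\ne j$, the polynomial $K_{ij}(0,x_2)$ has degree at most four and vanishes at $\pm\theta_i$ and $\pm\theta_j$. Hence, for all $i$ and $j$,

$$K_{ij}=X_{ij}\,g_ig_j+Y_{ij}\,\frac{x_1^2}{\theta_i\theta_j}$$

with constants $X_{ij}$ and $Y_{ij}$. Here $X=K(0)\succeq0$ and $X_{ii}=\lambda$. Letting $x_1\to\infty$ shows that $|Y_{ij}|\le\lambda$.

*Step 4 (Evaluation between the scales).* Fix $k\in\{1,\dots,h\}$. Evaluate (2) at $(x_1,x_2)=(L^{4k-1},L^{4k-2})$, and divide row and column $i$ by $g_i$. This gives

$$X+Y\circ ww^{\mathsf T}\succeq\frac{x_1^2}{\lambda c}\,\rho\rho^{\mathsf T},\qquad w_i=\frac{x_1}{\theta_ig_i},\quad\rho_i=\frac1{g_i}.$$

As $L\to\infty$, we have $x_1^2/c\to1$. For $i\ge k$, $g_i\to1$ and $x_1/\theta_i\le1/L$. For $i<k$, $|g_i|\to\infty$ and $|w_i|\sim x_1\theta_i/x_2^2\le1/L$. Thus $w\to0$, and $\rho$ tends to the indicator vector $\chi_k$ of $\{i:i\ge k\}$.

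The matrices $X$ are bounded and do not depend on $k$. Along a subsequence they converge to a PSD matrix $\bar X$ with

$$\bar X_{ii}=\lambda,\qquad\bar X\succeq\lambda^{-1}\chi_k\chi_k^{\mathsf T}\quad(k=1,\dots,h).$$

*Step 5 (Triangular truncation).* The last inequality implies that $\chi_k=\bar X^{1/2}\eta_k$ for some $\eta_k$ with $\|\eta_k\|^2\le\lambda$. The columns $\xi_i$ of $\bar X^{1/2}$ satisfy $\|\xi_i\|^2=\lambda$, and $\xi_i^{\mathsf T}\eta_k$ equals $1$ for $i\ge k$ and $0$ otherwise.

We finish with the classical argument of Kwapień and Pełczyński [17]. By Hilbert's inequality [18], the matrix with zero diagonal and off-diagonal entries $1/(i-k)$ has norm at most $\pi$. Applying this to each coordinate and then using the Cauchy–Schwarz inequality gives

$$\pi\lambda h\ge\sum_{i\ne k}\frac{\xi_i^{\mathsf T}\eta_k}{i-k}=\sum_{j=1}^h\frac{h-j}{j}\ge h(\ln r-1).\qquad∎$$

These lower bounds persist for positive definite clique blocks. By Lemma 1, the coefficients of a PSD completion are bounded in terms of its diagonal, so the set of completable partial matrices is closed. A counterexample for a given $\lambda$ therefore remains one after adding $\varepsilon\|v_d\|^2I$ with $\varepsilon>0$ small.

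## IV. Application to Matrix-Valued SOS Programs

Let $B(x)$ be supported on the edges of $\mathcal G$, and let $D(x)$ be diagonal with SOS entries, both of degree at most $2d$. Consider the program

$$\min_{\mu\ge0}\ \mu\quad\text{subject to}\quad B+\mu D\in\mathcal K .$$

Write $\mu_{\rm loc}\le\mu_{\rm com}\le\mu_{\rm sos}\le\mu_{\rm dec}$ for its values when $\mathcal K$ consists, respectively, of the locally SOS matrices, the SOS-completable matrices, the SOS matrices, and the sums of SOS matrices supported on cliques.

Dropping the consistency constraints splits the completion program into $t$ independent semidefinite programs, one for each clique. Theorem 4 guarantees that

$$\mu_{\rm loc}\le\mu_{\rm com}\le2(\omega-1)\sqrt\nu\;\mu_{\rm loc}.$$

The decomposition method of [4] instead replaces $\mu_{\rm sos}$ by $\mu_{\rm dec}$. Examples in [4], [5] show that clique decomposition can be conservative. The next theorem gives its exact worst case.

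**Theorem 7 (Conservatism of decomposition).** *One always has $\mu_{\rm dec}\le\tau(\mathcal G)\,\mu_{\rm sos}$. For every $d\ge1$, the constant is best possible if $n\ge t-1$ or if $\mathcal G$ is a star.*

*Proof.* The inequality follows from Theorem 3. We prove that it is sharp.

*Step 1 (A sparse SOS matrix).* Choose affinely independent points $\xi_1,\dots,\xi_t\in\mathbb R^n$. For a star, distinct points suffice. Let $U_i$ be the affine hull of $\{\xi_k:i\in\mathcal C_k\}$, so that $U_i\cap U_j=\emptyset$ at every non-edge. For $\delta>0$, set

$$B=A,\qquad D_{ii}=1+\delta+M\operatorname{dist}(x,U_i)^2 .$$

Then

$$y^{\mathsf T}(B+D)y=\Big(\sum_iy_i\Big)^2+\delta\|y\|^2+M\sum_i\operatorname{dist}(x,U_i)^2y_i^2-2\sum_{\text{non-edges }\{i,j\}}y_iy_j .$$

At each non-edge, choose an affine function $g$ equal to $0$ on $U_i$ and to $1$ on $U_j$, and write $y_iy_j=(gy_i)y_j+((1-g)y_j)y_i$. With $\eta=\delta/r$,

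$$-2(gy_i)y_j=\eta^{-1}(gy_i-\eta y_j)^2-\eta^{-1}g^2y_i^2-\eta y_j^2,$$

and the other term is treated symmetrically. The terms $\eta y_j^2$ are absorbed by $\delta\|y\|^2$. The terms $\eta^{-1}g^2y_i^2$ are absorbed for large $M$, since $\|\nabla g\|^2\operatorname{dist}(x,U_i)^2-g^2$ is a nonnegative quadratic and hence SOS. Thus $B+D$ is SOS, and $\mu_{\rm sos}\le1$.

*Step 2 (Decompositions).* Suppose that $B+\mu D=\sum_kE_k^{\mathsf T}P_kE_k$ with each $P_k$ PSD. The diagonal entry of $P_k$ at node $i$ is bounded on $U_i$. By Lemma 1, its entry at nodes $(i,j)$ is constant on $U_i\cap U_j$. This set contains $\xi_l$ for every clique $\mathcal C_l$ that contains $i$ and $j$. Therefore

$$A+\mu(1+\delta)I=\sum_kE_k^{\mathsf T}P_k(\xi_k)E_k\succeq0 .$$

Hence $\mu_{\rm dec}\ge\tau(\mathcal G)/(1+\delta)$, and we let $\delta\to0$. ∎

Table I compares the three factors for arrow matrices. The lower bounds $\sqrt d$ and $2$ come from Steps 3 and 2 of the proof of Theorem 5.

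**Table I.** Worst-case factors for $r\times r$ arrow matrices with $r\ge2N$. The $o(1)$ term refers to $N\to\infty$.

| Format | SOS completion | PSD completion | SOS decomposition |
|---|---|---|---|
| $d=1$ | $1$ | $1$ | $\sqrt{r-1}$ |
| $n=1$, $d\ge2$ | in $[\sqrt d,\sqrt{d+1}]$ | in $[\sqrt d,\sqrt{d+1}]$ | $\sqrt{r-1}$ |
| $n=d=2$ | in $[2,\sqrt6]$ | at least $(\ln r-1)/\pi$ | $\sqrt{r-1}$ |
| all others | $(1-o(1))\sqrt N$ | $\sqrt{r-1}$ | $\sqrt{r-1}$ |

## V. Conclusion

Gram consistency in SOS completion can be exchanged for a diagonal factor that is independent of the matrix size, and we determined the optimal order of this factor. For PSD polynomial completion, such a factor exists only for univariate or quadratic entries. For clique decomposition, it exists in no format. Thus completion and decomposition, which are dual for constant matrices, have different worst-case behaviour for polynomial entries.

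Two quantitative questions remain open. For bivariate quartics, we have located $\gamma_{\rm psd}(\mathcal S_r)$ only between $(\ln r-1)/\pi$ and $\sqrt{r-1}$. For general chordal patterns with large $\omega$ and $N$ and with $d\ge2$, our upper and lower bounds on the SOS gap differ by a factor tending to four.
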